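\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage,cite}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Zi}{\mathbb Z[\mathrm i]}
\newcommand{\LPN}{\mathrm{LPN}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Finite-Step Complex Phase Retrieval Needs Nearly Quadratically Many Samples, Unless LPN Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a good initial guess, stochastic alternating minimization (SAM) recovers a real $s$-sparse signal exactly, in $O(\log m)$ iterations, from $m=O(s\log n)$ Gaussian magnitudes. We show that, under hardness assumptions from coding theory, no algorithm has this property for complex data. This remains so when the support is known and the initial guess is arbitrarily accurate. Any arithmetic algorithm that is exact with positive probability yields a distinguisher for learning parity with noise (LPN) over large fields. Under the exponential LPN assumption, exact recovery therefore takes $\exp(\Omega(s^2/m))$ operations. For a known support we give an algorithm with $\exp(O((s^2/m)\log(m/s)))$ operations for every $m$ between $4s-4$ and $s^2$. Hence the sample complexity of exact recovery in polynomial time is $s^{2-o(1)}$, and the cost at a linear sample size is $\exp(\Theta(s))$. We then allow each iteration to solve linear systems, extract square roots and compute an eigenvector. If LPN stays exponentially hard after the code is preprocessed, $\Omega(s/\sqrt{m\log n})$ such iterations are necessary.
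\end{abstract}

\section{Introduction}
Sparse phase retrieval asks for a vector $\bm x^\natural$ of length $n$, given the magnitudes
\begin{equation}\label{eq:pr}
y_i=|\bm a_i^T\bm x^\natural|,\quad i=1,\dots,m,\qquad \|\bm x^\natural\|_0\le s .
\end{equation}
The case $s=n$ is ordinary phase retrieval. In optics and crystallography the data are complex \cite{shechtman}. Much of the theory is nevertheless written for real data, and most of it carries over with different constants. For example, $2n-1$ generic measurements determine a real signal \cite{bce}, and $4n-4$ determine a complex one \cite{cehv}. For Gaussian vectors $\bm a_i$, PhaseLift \cite{phaselift}, Wirtinger flow \cite{wf} and alternating projections \cite{wald} approximate a complex signal to any accuracy from a nearly linear number of samples.

In the real case a stronger guarantee is available: the error becomes \emph{zero} after finitely many steps. Cai, Li, Lu and You \cite{htp} proved this for hard thresholding pursuit (HTP). Cai, Jiao, Lu and You \cite{sam} proved that SAM stops at $\pm\bm x^\natural$ within $O(\log m)$ iterations, whatever the dynamic range of the signal. They need $m=O(s\log(n/s))$ samples and an initial guess with a small constant relative error. Lattice reduction also solves the real problem exactly, from $n+1$ Gaussian samples \cite{ahss,szb}.

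No comparable guarantee is known for complex Gaussian data. Newton-type methods converge quadratically \cite{clwy}, also with complex sensing vectors \cite{grahtp}, but their guarantees concern a limit. Efficient finite procedures use either specially designed measurements \cite{abfm,bh} or quadratically many of them, so that \eqref{eq:pr} becomes a linear system for $\bm x^\natural(\bm x^\natural)^*$ \cite{painless}. Algebraic inversion at smaller sample sizes is considered in \cite{ke}. It is natural to ask whether a complex counterpart of SAM is still to be found, or whether there is none.

The known hardness results do not decide this. NP-hardness \cite{fmnw} concerns worst-case instances. The evidence for an $s^2$ barrier in sparse phase retrieval \cite{bb,av} concerns the search for an initial guess, and that barrier disappears once the support is known.

\paragraph*{Our contributions.}
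We exhibit a second quadratic barrier, which is specific to exact recovery from complex data. It survives a known support and an arbitrarily good initial guess.
\begin{itemize}
\item An exact algorithm with $T$ arithmetic operations gives a circuit of size $T^{O(1)}$ for LPN over a large field (Theorem~\ref{thm:ops}). Under the exponential LPN assumption, $T\ge\exp(cs^2/m)$.
\item This exponent is attained up to a factor $O(\log(m/s))$ for all $4s-4\le m\le s^2$ (Theorem~\ref{thm:upper}).
\item Square roots, phases and leading eigenvectors do not restore fast termination. Under LPN with preprocessing, polynomially many iterations are needed whenever $m\le s^{2-\epsilon}$ and $n\le s^{O(1)}$ (Theorem~\ref{thm:iter}). The real problem needs $O(\log m)$.
\end{itemize}
The reductions and the upper bound are unconditional. The main observation is that, as the signal tends to infinity, the complexified equations \eqref{eq:pr} turn into the error-locator equation of a linear code. Every exact formula for the signal must have a pole there, so its denominator detects noisy codewords.

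Error locators for general codes are taken from \cite{pellikaan}. Following the generic path of an algorithm and reducing it modulo a prime are classical devices \cite{ss,bcss}. Our algorithm is a version of extended linearization \cite{xl,bcv}, for which we prove the required rank condition for rank-one measurements.

\paragraph*{Organization.}
Section~\ref{sec:alg} defines finite-step algorithms and describes ours. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Section~\ref{sec:proofs} contains the proofs.

\paragraph*{Notations.}
The matrix $\bm A$ has rows $\bm a_i^T$. We write $\odot$ for the entrywise product, $[m]=\{1,\dots,m\}$, and $\mathrm{dist}(\bm x,\bm x')=\min_{|c|=1}\|\bm x-c\bm x'\|_2$. A ring operation is an addition, a subtraction or a multiplication. The field with $p$ elements is $\F_p$, and $\overline{\F}_p$ is its algebraic closure. Gaussian integers are reduced modulo $p$ by fixing a square root of $-1$ in $\F_{p^2}$. The constants $c,C$ and those in $O(\cdot)$ are universal. Throughout, $s\ge3$.

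\section{Finite-Step Algorithms}\label{sec:alg}

\subsection{Finite Termination in the Real Case}
SAM draws a random batch of rows, attaches the signs of $\bm a_i^T\bm x_k$ to the data, and solves a sparse least squares problem. When $\bm x_k$ is close enough to $\bm x^\natural$, all the signs are correct, and the signal is the solution of a linear system. The earlier iterations serve only to make a discrete choice of signs and support. After that choice, a short formula gives the answer. Our model lets an algorithm make all discrete choices for free and charges only for the formula.

\subsection{Programs and Exact Recovery}\label{subsec:model}
We give the support away. From now on $\bm A\in\C^{m\times s}$ consists of the columns on the support, $\bm x\in\C^s$ is the signal on it, and $\bm y=|\bm A\bm x|$. The \emph{inputs} are the entries of $\mathrm{Re}\,\bm A$, $\mathrm{Im}\,\bm A$, $\bm y$, and an auxiliary real vector $\bm\xi$. The vector $\bm\xi$ may hold the other columns, an initial guess and random numbers.

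\begin{definition}\label{def:program}
A \emph{$T$-operation program} is a fixed sequence of $T$ ring operations and divisions, starting from the inputs and the number $1$.

A \emph{$(K,B)$-program} keeps a list of real numbers, initially the inputs and $1$, and extends it in $K$ iterations. An iteration appends at most $B$ numbers. Each is a specified real root (the smallest, the second smallest, and so on) of a univariate polynomial. One of these polynomials may have degree up to $B$, and the others have degree at most two. Each coefficient is an integer polynomial of degree at most $B$ in the numbers listed before the iteration, computed with at most $B$ ring operations.

The output is the last number computed. It is undefined if a divisor is zero, or if a univariate polynomial is zero or lacks the specified root.
\end{definition}

Roots of degree one and two give quotients and moduli. Least squares problems are solved by Cramer's rule, since determinants take polynomially many ring operations \cite{berkowitz}. The root of higher degree gives a leading eigenvalue or an exact line search. Thus a spectral initialization, or one step of complex SAM, HTP, Gerchberg--Saxton or Gauss--Newton, takes $O(1)$ iterations with $B=(mn)^{O(1)}$.

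\begin{definition}\label{def:exact}
A program is \emph{exact} if it outputs $|x_1|^2$ on a set of triples $(\bm A,\bm x,\bm\xi)$ of positive Lebesgue measure.
\end{definition}

An \emph{algorithm} is any rule that selects a program. The rule may inspect the inputs and even the true signal. Comparisons, thresholding, batch selection and exhaustive search therefore cost nothing.

Suppose that $(\bm A,\bm x,\bm\xi)$ has a joint density, and that an algorithm computes $\bm x$ up to a global phase with positive probability. Three more operations, or one more iteration, give $|x_1|^2$. There are only countably many programs, so one of those it selects is exact. Hence \emph{if no exact program of a given size exists, every algorithm of slightly smaller size fails with probability one}. This covers a Gaussian $\bm A$, a random signal, and an initial guess $\bm x+\delta\bm g$ with $\bm g$ Gaussian and $\delta>0$ arbitrarily small.

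\subsection{Partial Lifting}
Lifting treats the $s^2$ products $x_j\overline{x}_l$ as independent unknowns. Algorithm~\ref{alg:lift} uses the products of one entry of $\bm x$ and $\ell$ entries of $\overline{\bm x}$. Here $\bm U$ and $\bm V$ are vectors of $s$ indeterminates. A form of bidegree $(1,\ell)$ is linear in $\bm U$ and homogeneous of degree $\ell$ in $\bm V$.

\begin{algorithm}[hbt!]
\caption{Partial lifting for exact complex phase retrieval}\label{alg:lift}
\begin{algorithmic}[1]
\STATE Input: $\bm A\in\C^{m\times s}$, $\bm y$, and a degree $\ell\in[s-1]$.
\STATE Put $q_i=(\bm a_i^T\bm U)(\overline{\bm a}_i^T\bm V)$ and $g_i=y_1^2q_i-y_i^2q_1$.
\STATE By Gaussian elimination, find a nonzero linear functional $Z$ on the forms of bidegree $(1,\ell)$ such that $Z(\bm V^\gamma g_i)=0$ for all $i\ge2$ and all monomials $\bm V^\gamma$ of degree $\ell-1$.
\STATE Choose $l$ such that $\hat{\bm x}=\big(Z(U_jV_l^\ell)\big)_{j\in[s]}$ is nonzero.
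\STATE Output $y_1\hat{\bm x}/(\bm a_1^T\hat{\bm x})$.
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

\subsection{The Decoding Problem}
Let $\bm M\in\F_p^{m\times k}$ and $\bm c\in\F_p^k$ be uniform. Form $\cE\subseteq[m]$ by keeping each index independently with probability $\eta$. Let $\bm e$ be uniform on $\cE$ and zero elsewhere. The problem $\LPN(k,m,\eta,p)$ is to distinguish, given $\bm M$,
\[
\bm r=\bm M\bm c+\bm e\qquad\text{from}\qquad \bm r\text{ uniform in }\F_p^m .
\]
It is the decision version of decoding a random linear code. A randomized Boolean circuit \emph{breaks} it if its acceptance probabilities in the two cases differ by at least $1/2$. Circuits of size $L$ break it \emph{with preprocessing} if, for at least $90\%$ of the matrices $\bm M$, some circuit of size $L$ depending on $\bm M$ achieves this gap.

\begin{assumption}[Exponential LPN]\label{as:lpn}
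There is $c_0>0$ such that, for $m\ge2k$, $\eta\le k/m$ and primes $p\ge2^m$, breaking $\LPN(k,m,\eta,p)$ requires size at least $2^{c_0\eta k}$.
\end{assumption}

\begin{assumption}[Exponential LPN with preprocessing]\label{as:pre}
The same bound holds with preprocessing.
\end{assumption}

The exponent is that of information set decoding \cite{prange}, which guesses $k+1$ noiseless rows. We know of no attack in this range that improves it by more than a constant factor. LPN over large fields is a common cryptographic assumption \cite{ips,jls}. Preprocessing of codes was studied in \cite{bn}, and assumptions on fixed codes over large fields are used in \cite{adinz}.

\subsection{The Number of Operations}

\begin{theorem}[Exact recovery breaks LPN]\label{thm:ops}
Let $T\ge ms$.
\begin{enumerate}
\item[(a)] If an exact $T$-operation program exists, then there are a prime $p\ge2^m$ with $O(T)$ bits and a circuit of size $T^{O(1)}$ that breaks $\LPN(s-1,m,\eta,p)$ for every $\eta\le s/(10m)$.
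\item[(b)] If the program is exact for real signals, that is, with $\bm x\in\mathbb R^s$ and complex $\bm A$ in Definition~\ref{def:exact}, the same holds for $\LPN(s-1,2m,\eta,p)$ and $\eta\le1/(4\sqrt m)$.
\end{enumerate}
Consequently, under Assumption~\ref{as:lpn} and for $2s\le m\le s^2$,
\[
T\ge2^{cs^2/m}\ \text{ in case (a)},\qquad T\ge2^{cs/\sqrt m}\ \text{ in case (b)}.
\]
\end{theorem}

A much weaker assumption already excludes polynomial time. For complex signals and $m=O(s)$, it suffices that polynomial-size circuits cannot break LPN at small constant noise rates. For $m\le s^{2-\epsilon}$, it suffices that they cannot break it at the noise rate $k^{-1+\epsilon/2}$. In both cases the primes have polynomially many bits.

\begin{theorem}[Recovery guarantee of partial lifting]\label{thm:upper}
Let $\bm x\ne\bm0$, $\ell\in[s-1]$ and
\begin{equation}\label{eq:samples}
m\ge 3s-2+\left\lceil\frac{s-1}{\ell}\right\rceil(s-2).
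\end{equation}
For almost every $\bm A$, Algorithm~\ref{alg:lift} returns $\bm x$ up to a global phase after $O\big(ms^2\binom{s+\ell-1}{\ell}^3\big)$ operations. In particular, for $4s-4\le m\le s^2$, exact recovery takes at most
\[
\exp\Big(C\,\frac{s^2}{m}\log\frac ms\Big)\quad\text{operations.}
\]
\end{theorem}

The right side of \eqref{eq:samples} is $s^2$ for $\ell=1$ and $4s-4$ for $\ell=s-1$. So the algorithm interpolates between linear reconstruction \cite{painless} and the injectivity bound of \cite{cehv}. Under Assumption~\ref{as:lpn}, polynomial time requires $m=\Omega(s^2/\log s)$, while $m=\epsilon s^2$ suffices for any fixed $\epsilon>0$ and large $s$. At any fixed ratio $m/s\ge4$, the complexity is $\exp(\Theta(s))$.

Theorem~\ref{thm:ops} also limits how fast an approximate method can converge.

\begin{corollary}\label{cor:rate}
Suppose that Assumption~\ref{as:lpn} holds, $2s\le m\le s^2$, $T\ge ms$ and $0<\epsilon<1/4$. Let the real and imaginary parts of $\bm A$ and $\bm x$ be i.i.d.\ $\mathcal N(0,1)$, with no auxiliary input. If an algorithm with $T$ operations achieves $\mathrm{dist}(\hat{\bm x},\bm x)\le\epsilon\|\bm x\|_2$ with probability at least $1/2$, then
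\[
T\ge c\min\big\{\log\log(1/\epsilon),\ 2^{cs^2/m}\big\}.
\]
\end{corollary}

Thus the factor $\log\log(1/\epsilon)$ in the cost of a quadratically convergent method cannot be improved until the cost reaches $2^{cs^2/m}$.

\subsection{The Number of Iterations}
Complex alternating minimization computes phases, so it uses square roots. Roots can make a real difference: in the real problem, passing from $y_i^2$ to $y_i$ is what makes the equations linear. The next theorem shows that a few rounds of root extraction cannot have this effect on the complex problem.

\begin{theorem}[No fast termination]\label{thm:iter}
Let $B\ge ms$ and $\eta\le s/(10(K+2)m)$. If an exact $(K,B)$-program exists, then there is a prime $p\ge2^m$ with $(KB)^{O(1)}$ bits such that circuits of size $B^{O(K)}$ break $\LPN(s-1,m,\eta,p)$ with preprocessing. Consequently, under Assumption~\ref{as:pre} and for $m\ge2s$,
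\[
K\ge\frac{c\,s}{\sqrt{m\log B}} .
\]
\end{theorem}

Take $m=O(s\log n)$ and $B=n^{O(1)}$, as in the local theorem for SAM. The real problem is then solved in $O(\log m)$ iterations \cite{sam}. The complex problem needs $\Omega(\sqrt s/\log n)$ iterations, for every algorithm in the model.

\section{Discussions}\label{sec:disc}

\paragraph{Conditioning.}
The lower bounds apply to Gaussian instances, which are well conditioned and easy to solve to machine precision. They separate fast convergence from exact termination on typical inputs. They place no practical limit on floating-point accuracy.

\paragraph{The measurement model.}
We use only that $\bm A$ has a density. Some such hypothesis is necessary, because designed frames of linear size admit fast finite reconstruction \cite{bh}. Under Assumption~\ref{as:lpn}, an arbitrarily small random perturbation of such a frame destroys this property, even if the perturbed frame is known exactly.

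\paragraph{What is not proved.}
The lower bounds are conditional, and Theorem~\ref{thm:iter} needs the less standard Assumption~\ref{as:pre}. A factor $\log(m/s)$ separates the exponents in Theorems~\ref{thm:ops} and~\ref{thm:upper}. For programs with roots we prove a polynomial bound on the number of iterations, and a larger polynomial number is not excluded. Transcendental operations are outside the model.

\section{Proofs}\label{sec:proofs}
Theorem~\ref{thm:ops} uses only the first two key lemmas. The other four serve Theorem~\ref{thm:iter}. Standard tools are collected in Section~\ref{subsec:support}.

\subsection{Key Lemmas}
Put
\[
\bm\Phi=\bm A,\quad\bm\Psi=\overline{\bm A},\quad\bm u=\bm x/x_1,\quad\bm v=\overline{\bm u},\quad w=|x_1|^{-2},\quad\bm b=\bm y\odot\bm y .
\]
Then the measurements read
\begin{equation}\label{eq:key}
(\bm\Phi\bm u)\odot(\bm\Psi\bm v)=w\,\bm b .
\end{equation}
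We write $\bm u=(1,\bm u')$ and $\bm v=(1,\bm v')$. The matrices $\bm\Phi'$ and $\bm\Psi'$ are obtained by deleting the first column.

\begin{lemma}\label{lem:ball}
For an exact program there is an open ball of triples $(\bm A,\bm x,\bm\xi)$ on which $x_1\neq0$, the output is $1/w$, and $\bm y$ and all computed numbers are real analytic. As functions on this ball, the entries of $\bm\Phi,\bm\Psi,\bm u',\bm v',w,\bm\xi$ are algebraically independent over $\C$.
\end{lemma}
\begin{proof}
The set where the program is correct is semialgebraic and has positive measure, so it has interior points. A semialgebraic function is analytic outside a closed set of lower dimension \cite{bcr}. This gives the ball. On it, $(\bm A,\bm u')$ and $(w,\bm\xi)$ fill an open set in a product of a complex and a real space. A polynomial in real variables, complex variables and their conjugates vanishes on an open set only if it is zero.
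\end{proof}

Complex-valued real analytic functions on the ball form an integral domain, and we compute in its fraction field.

\begin{lemma}[The denominator detects error locators]\label{lem:den}
Let $P,Q$ be polynomials over $\Zi$ in $(\bm\Phi,\bm\Psi,\bm y,\bm\xi)$ such that $Q=wP$ on the ball. Let $\bm\Phi,\bm\Psi$ be matrices over $\F_p$ with
\[
(\bm\Phi\bm u)\odot(\bm\Psi\bm v)=\bm0
\]
for some $\bm u,\bm v$ with $u_1=v_1=1$. Then $Q(\bm\Phi,\bm\Psi,\bm y,\bm\xi)=0$ for all $\bm y,\bm\xi$ over $\F_p$.
\end{lemma}
\begin{proof}
Fix $\cS\subseteq[m]$. On the ball, put $\mu_i=(\bm\Phi\bm u)_i$ for $i\in\cS$ and $\nu_i=(\bm\Psi\bm v)_i$ for $i\notin\cS$. By \eqref{eq:key},
\[
(\bm\Psi\bm v)_i=wy_i^2/\mu_i\quad(i\in\cS),\qquad(\bm\Phi\bm u)_i=wy_i^2/\nu_i\quad(i\notin\cS).
\]
The first column of $\bm\Phi$ is $\bm\Phi\bm u-\bm\Phi'\bm u'$, and likewise for $\bm\Psi$. So the functions $\bm\Phi',\bm\Psi',\bm u',\bm v',w,\bm\xi,\bm y,\mu_i,\nu_i$ generate a field containing the independent functions of Lemma~\ref{lem:ball}. The two lists have the same length, so the new one is algebraically independent too.

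Hence $Q=wP$ is an identity of polynomials over $\Zi$ in these variables and in $1/\mu_i,1/\nu_i$. Setting $w=0$ removes the negative powers. The resulting polynomial identity says that $Q=0$ whenever $\bm\Phi\bm u$ vanishes off $\cS$ and $\bm\Psi\bm v$ vanishes on $\cS$. It remains valid modulo $p$. Take $\cS$ to be the support of $\bm\Phi\bm u$.
\end{proof}

With roots, the denominator has exponentially many branches, and over $\F_p$ we cannot tell which are the right ones. We will fix a branch at one base point and use the lowest term of its Taylor series. This requires a base point where the roots are simple and the order of vanishing is small. We find it one layer of roots at a time.

For the rest of this subsection, fix an exact $(K,B)$-program with $B\ge ms$, and discard unused auxiliary inputs. Put $J=K+2$ and $\bm z=(\bm\Phi,\bm\Psi,\bm b,\bm\xi)$.

\begin{lemma}[Normal form]\label{lem:normal}
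There are vectors $\bm\rho_1,\dots,\bm\rho_{J-1}$, each of at most $B$ analytic functions on the ball, and numbers $\Lambda=(KB)^{O(1)}$ and $D=B^{O(K)}$ with the following properties.
\begin{enumerate}
\item[(a)] Each entry of $\bm\rho_j$ is a root of a monic polynomial whose coefficients are polynomials over $\Zi$ in $\bm z,\bm\rho_1,\dots,\bm\rho_{j-1}$. In each layer, one of these monic polynomials has degree at most $B$ and the others have degree at most two. Let $G_j$ be the product of their discriminants.
\item[(b)] There are polynomials $P,G_J$ over $\Zi$ in $(\bm z,\bm\rho)$ with $G_J=wP$ on the ball. None of $G_1,\dots,G_J$ vanishes identically there.
\item[(c)] All these polynomials are computed with $\Lambda$ ring operations. Every complex solution $(\bm z,\bm\rho)$ of the equations in (a) satisfies $|G_j|\le2^{2^\Lambda}(1+\|\bm z\|_2)^D$ for all $j$.
\end{enumerate}
\end{lemma}
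\begin{proof}
Take $\bm\rho_1=\bm y$, with the equations $y_i^2=b_i$. We keep the list of the program as polynomial numerators over a common nonzero denominator $Q$. Initially $Q=2$, since $2\,\mathrm{Re}\,\bm A=\bm\Phi+\bm\Psi$ and $2\,\mathrm{Im}\,\bm A=\mathrm i(\bm\Psi-\bm\Phi)$.

Let a new number $\theta$ be a root of $F$. Multiplying $F$ by $Q^B$ clears the denominators in its coefficients. This costs $B^{O(1)}$ ring operations, by the usual computation of homogeneous parts \cite{bcs}. Drop the leading coefficients that vanish identically on the ball.

Next replace $F$ by its squarefree part $F_0=F/\gcd(F,F')$. Up to a factor, $F_0$ is the only nonzero $V$ that solves $VF'=WF$ with $\deg W<\deg V\le\deg F_0$. By Cramer's rule, its coefficients can be taken to be minors of order $O(B)$ of this linear system. Write $F_0=\sum_{i\le e}f_it^i$ with $f_e\ne0$. Then $\rho=f_e\theta$ is a root of
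\[
t^e+\sum_{i<e}f_if_e^{\,e-1-i}t^i ,
\]
which has nonzero discriminant. These $\rho$ form the next layer. Multiply $Q$ by all the leading coefficients $f_e$ of the layer, and adjust the numerators.

At the end the output is $P/Q=1/w$, and we set $G_J=Q$. Each layer applies polynomials of degree $B^{O(1)}$, each computed with $B^{O(1)}$ ring operations, to the previous numerators, the previous denominator and the new roots. A root of a monic polynomial has modulus at most one plus the largest modulus of a coefficient. Induction on the layers gives (c).
\end{proof}

Note that $G_{j+1}$ involves only the first $j$ layers. The vector $\bm\rho$ is algebraic over the field $\mathbb K=\mathbb Q(\mathrm i)(\bm\Phi,\bm\Psi,\bm u',\bm v',w,\bm\xi)$. Let $\bm\rho^{(1)},\dots,\bm\rho^{(N)}$ be its conjugates. Each satisfies the equations and the nonvanishing conditions of Lemma~\ref{lem:normal}(a),(b). We enlarge $\Lambda$ so that $\Lambda\ge m$ and $N,D\le2^\Lambda$. For a polynomial $G$ over $\Zi$, let $\sigma_a[G]\in\mathbb K$ be the $a$-th elementary symmetric function of the $N$ values $G(\bm z,\bm\rho^{(l)})$.

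\paragraph{Charts.}
For $\cS\subseteq\cS'\subseteq[m]$, the \emph{chart} $(\cS,\cS')$ has free coordinates $\bm\Phi',\bm\Psi',\bm u',\bm v',\bm\xi,\bm\mu,\bm\nu,w_1,w_2$. In it we put $w=w_1w_2$, $\bm b=\bm\mu\odot\bm\nu$ and
\begin{equation}\label{eq:chart}
\big((\bm\Phi\bm u)_i,(\bm\Psi\bm v)_i\big)=
\begin{cases}
(\mu_i,\ w\nu_i),&i\in\cS,\\
(w_1\mu_i,\ w_2\nu_i),&i\in\cS'\setminus\cS,\\
(w\mu_i,\ \nu_i),&i\notin\cS'.
\end{cases}
\end{equation}
This determines the first columns of $\bm\Phi$ and $\bm\Psi$, and \eqref{eq:key} holds. The generators of $\mathbb K$ stay algebraically independent, so $\mathbb K$ embeds in the rational functions on the chart. The vector $\bm z$ becomes a polynomial of degree at most three.

Setting $w_2=1$ gives formulas that do not depend on $\cS'$. We call this the chart $\cS$. The field $\mathbb K$ embeds there too, and $\bm z$ is affine in $w=w_1$. If $w_1\ne0$, the substitution
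\begin{equation}\label{eq:change}
(\mu_i,\nu_i)\mapsto(w_1\mu_i,\ \nu_i/w_1),\qquad i\in\cS'\setminus\cS,
\end{equation}
carries a point of the chart $(\cS,\cS')$ to a point of the chart $\cS'$ with the same $\bm z,\bm u,\bm v,w$.

\begin{lemma}[Branches]\label{lem:branch}
In every chart, each $\sigma_a[G]$ is a polynomial over $\Zi$. To every point $\omega$ of a chart over an algebraically closed extension of $\overline{\F}_p$, one can attach a multiset $\cB(\omega)$ of $N$ solutions of the equations in Lemma~\ref{lem:normal}(a),(b), called branches, such that:
\begin{enumerate}
\item[(a)] The values of $G$ on $\cB(\omega)$ have the elementary symmetric functions $\sigma_a[G](\omega)$.
\item[(b)] Regard a line $\omega(\varepsilon)$ over $\overline{\F}_p$ as a point over the algebraic closure of $\overline{\F}_p((\varepsilon))$. Its branches have nonnegative $\varepsilon$-adic valuation and reduce to $\cB(\omega(0))$.
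\item[(c)] If an irreducible variety over $\overline{\F}_p$ is mapped regularly into a chart with $\bm z$ constant, then $\cB$ is constant on it.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the polynomial ring of the chart over $\Zi$. The equations are monic, so all the conjugates are integral over $\mathcal R$. This ring has unique factorization and hence is integrally closed. Therefore it contains each $\sigma_a[G]$, as well as the coefficients of
\[
\chi(\lambda,\bm\tau)=\prod_{l=1}^N\big(\lambda-\bm\tau^T\bm\rho^{(l)}\big).
\]
Evaluation at $\omega$ is a homomorphism from $\mathcal R$ to an algebraically closed field. It extends to the integral extension generated by the conjugates. Let $\cB(\omega)$ be the multiset of their images. It is determined by the linear factors of $\chi$ at $\omega$, so it does not depend on the extension. This proves (a).

In (b), the images lie in the valuation ring by integrality. Composing with reduction gives an extension of evaluation at $\omega(0)$. In (c), there are finitely many solutions $\bm\rho$ over the given $\bm z$. So the coefficients of $\chi$ are regular functions with finitely many values, and they are constant.
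\end{proof}

By Lemma~\ref{lem:normal}(c) and Cauchy's inequality, the polynomials $\sigma_a[G_j]$ and $\sigma_a[G_1\cdots G_j]$ have degree $2^{O(\Lambda)}$ and coefficients of modulus $2^{2^{O(\Lambda)}}$. Each $\sigma_N[G_j]$ is nonzero. Using Lemma~\ref{lem:prime}, fix a prime $p$ with $C\Lambda$ bits, $C$ large, such that every $\sigma_N[G_j]$ is nonzero modulo $p$ in every chart $\cS$.

Let $N_j(\cS)$ be the largest $a$ for which $\sigma_a[G_1\cdots G_j]$, restricted to $w=0$ in the chart $\cS$, is nonzero modulo $p$. By Lemma~\ref{lem:branch}(a), a point with $w=0$ has at most $N_j(\cS)$ branches with $G_1\cdots G_j\ne0$. Equality holds wherever that restricted polynomial does not vanish. Since $G_J=wP$,
\begin{equation}\label{eq:ends}
N_0(\cS)=N,\qquad N_J(\cS)=0 .
\end{equation}

\paragraph{Base points.}
Fix $0\le j<J$ and $\cS$ with $|\cS|\le s-1$. A \emph{base point} is an $\F_p$-point $\omega_0$ of the chart $\cS$, with $w=0$, that satisfies three conditions.
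\begin{enumerate}
\item[(B1)] Exactly $N_j(\cS)$ of its branches have $G_1\cdots G_j\ne0$. We call these \emph{regular}.
\item[(B2)] The polynomial $\sigma_N[G_{j+1}]$ is not identically zero on the line through $\omega_0$ in the direction $w$.
\item[(B3)] All $\mu_i,\nu_i$ are nonzero. For every $\cS'\supseteq\cS$ with $|\cS'|\le s-1$, the rows $\cS'$ and the first $|\cS'|$ columns of $\bm\Psi'$ form an invertible matrix. Changing the first $|\cS'|$ entries of $\bm v'$ then gives a unique $\bm v^*$ with $(\bm\Psi\bm v^*)_{\cS'}=\bm0$. We require $(\bm\Psi\bm v^*)_i\ne0$ for $i\notin\cS'$.
\end{enumerate}
The last quantity is $\nu_i$ plus terms not involving $\nu_i$. So all three conditions hold wherever a certain nonzero polynomial of degree $2^{O(\Lambda)}$ does not vanish. By Lemma~\ref{lem:sz}, at least $99\%$ of the $\F_p$-points with $w=0$ are base points.

Let $\bm z_0=\bm z(\omega_0)$, and let $\bm\rho$ be a regular branch. The entries of its first $j$ layers are simple roots. They extend uniquely to formal power series in $\bm h$ that solve the equations at $\bm z_0+\bm h$. Substituting these in $G_{j+1}$ gives a series $\gamma_{\bm\rho}(\bm h)$. Let $d_{\bm\rho}$ be its order and $f_{\bm\rho}$ its lowest homogeneous part.

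Consider a line in any chart with $\bm z(\omega(0))=\bm z_0$ and $\cB(\omega(0))=\cB(\omega_0)$. Let $\dot{\bm z}$ be the derivative of $\bm z$ along it at $\varepsilon=0$. A simple root has only one lift. So, on a branch of $\omega(\varepsilon)$ that reduces to a regular branch $\bm\rho$,
\begin{equation}\label{eq:lift}
G_{j+1}=\gamma_{\bm\rho}\big(\bm z(\omega(\varepsilon))-\bm z_0\big)=\varepsilon^{d_{\bm\rho}}f_{\bm\rho}(\dot{\bm z})+O(\varepsilon^{d_{\bm\rho}+1}).
\end{equation}
One branch might vanish to an exponentially high order. The next lemma shows that the average order is small. Branches are always counted with multiplicity.

\begin{lemma}[Orders of vanishing]\label{lem:order}
At a base point, $\sum_{\bm\rho\text{ regular}}d_{\bm\rho}\le ND$.
\end{lemma}
\begin{proof}
Use the line $w=\varepsilon$ through $\omega_0$. The product of $G_{j+1}$ over its branches is $\sigma_N[G_{j+1}]$, which is nonzero by (B2). Since $\bm z$ is affine in $w$, Lemma~\ref{lem:normal}(c) bounds the degree of this polynomial in $w$ by $ND$. Hence its valuation is at most $ND$. Every factor has nonnegative valuation, and by \eqref{eq:lift} a regular branch contributes at least $d_{\bm\rho}$. In particular, no $\gamma_{\bm\rho}$ is zero.
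\end{proof}

For $\cS'\supseteq\cS$, define the linear space over $\overline{\F}_p$
\[
\cT_{\cS'}=\big\{\bm h=(\bm h_\Phi,\bm h_\Psi,\bm h_b,\bm h_\xi):\ \bm h_\Phi\bm u=\bm\Phi'\bm c+\bm e\ \text{ for some }\bm c\text{ and some }\bm e\text{ supported on }\cS'\big\},
\]
where $\bm u$ and $\bm\Phi'$ are those of $\omega_0$. In words, $\bm h_\Phi\bm u$ is a word of the code $\bm\Phi'$ with errors in $\cS'$.

\begin{lemma}[Passing to the next layer]\label{lem:next}
Let $\cS'\supseteq\cS$ with $|\cS'|\le s-1$. At a base point, at most $N_{j+1}(\cS')$ regular branches have $f_{\bm\rho}\not\equiv0$ on $\cT_{\cS'}$.
\end{lemma}
\begin{proof}
The field $\overline{\F}_p$ is infinite. So we can choose $\bm h\in\cT_{\cS'}$ at which all these forms are nonzero, with a representation $\bm h_\Phi\bm u=\bm\Phi'\bm c+\bm e$ in which $e_i\ne0$ for all $i\in\cS'$. Regard $\omega_0$ as a point of the chart $(\cS,\cS')$ with $w_1=0$ and $w_2=1$.

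We first move to $w_2=0$ without changing $\bm z$. Keep $w_1=0$, and keep $\bm\Phi',\bm\Psi',\bm u',\bm\xi$ and $(\mu_i,\nu_i)_{i\in\cS}$ fixed. Let $w_2$ and $(\mu_i)_{i\in\cS'\setminus\cS}$ vary. With $\bm\Psi$ and $\bm b$ taken from $\bm z_0$, define the other coordinates as follows.
\begin{itemize}
\item For $i\in\cS'\setminus\cS$, set $\nu_i=b_i/\mu_i$.
\item Change the first $|\cS'|$ entries of $\bm v'$ so that $(\bm\Psi\bm v)_i$ is $0$ on $\cS$ and $w_2\nu_i$ on $\cS'\setminus\cS$.
\item For $i\notin\cS'$, set $\nu_i=(\bm\Psi\bm v)_i$ and $\mu_i=b_i/\nu_i$.
\end{itemize}
This map is regular on a Zariski open subset of an affine space, and its image contains $\omega_0$. By \eqref{eq:chart}, $\bm z=\bm z_0$ on the image. By (B3), the map is defined at $w_2=0$, $\mu_i=e_i$, where $\bm v=\bm v^*$. Call this image point $\omega_1$. Lemma~\ref{lem:branch}(c) gives $\cB(\omega_1)=\cB(\omega_0)$.

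We next find a line through $\omega_1$ with $w_1=\varepsilon$, $w_2=0$ and $\dot{\bm z}=\bm h$. Ordering the rows as $\cS$, $\cS'\setminus\cS$ and the rest, differentiation of \eqref{eq:chart} gives
\[
\dot{\bm\Phi}\bm u+\bm\Phi'\dot{\bm u}'=(\dot{\bm\mu}_{\cS},\ \bm e_{\cS'\setminus\cS},\ \bm0),\qquad
\dot{\bm\Psi}\bm v^*+\bm\Psi'\dot{\bm v}'=(\bm0,\ \bm0,\ \dot{\bm\nu}_{[m]\setminus\cS'}).
\]
Take $\dot{\bm\Phi}',\dot{\bm\Psi}',\dot{\bm\xi}$ from $\bm h$. The choices $\dot{\bm u}'=-\bm c$ and $\dot{\bm\mu}_\cS=\bm e_\cS$ give $\dot{\bm\Phi}\bm u=\bm h_\Phi\bm u$, and hence $\dot{\bm\Phi}=\bm h_\Phi$. The rows $\cS'$ of $\bm\Psi'$ are independent, so $\dot{\bm v}'$ and $(\dot\nu_i)_{i\notin\cS'}$ can be chosen to give $\dot{\bm\Psi}=\bm h_\Psi$. Finally, $\dot b_i=\dot\mu_i\nu_i+\mu_i\dot\nu_i$. For $i\in\cS'$, the value $\dot\nu_i$ is still free and $\mu_i\ne0$. For $i\notin\cS'$, the value $\dot\mu_i$ is still free and $\nu_i\ne0$. So we can arrange $\dot{\bm b}=\bm h_b$.

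By \eqref{eq:lift}, each branch counted in the statement lifts to a branch of $\omega(\varepsilon)$ with $G_1\cdots G_{j+1}\ne0$. Since $w_1=\varepsilon\ne0$, the substitution \eqref{eq:change} carries $\omega(\varepsilon)$ to a point of the chart $\cS'$ with $w=0$. It preserves all $\sigma_a[G_1\cdots G_{j+1}]$, which are elements of $\mathbb K$. Hence there are at most $N_{j+1}(\cS')$ such branches.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ops}}
\begin{proof}
Run the program on pairs of numerators and denominators, starting from $\mathrm{Re}\,\bm A=(\bm\Phi+\bm\Psi)/2$ and $\mathrm{Im}\,\bm A=(\bm\Phi-\bm\Psi)/(2\mathrm i)$. With $O(T)$ ring operations we obtain polynomials $P,Q$ over $\Zi$ in $(\bm\Phi,\bm\Psi,\bm y,\bm\xi)$. Wherever the program is defined, $Q\ne0$ and the output is $P/Q$. Thus $Q$ is a nonzero polynomial, and $Q=wP$ on the ball of Lemma~\ref{lem:ball}.

The degree of $Q$ is $2^{O(T)}$, and its coefficients have modulus $2^{2^{O(T)}}$. Lemma~\ref{lem:prime} gives a prime $p$ with $O(T)$ bits such that $Q\ne0$ modulo $p$ and $p\ge100\max\{\deg Q,\ s,\ 4^m\}$.

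\paragraph{(a)} Given $(\bm M,\bm r)$, put $\bm\Phi=[\bm r,\bm M]$. Draw $\bm\Psi,\bm y,\bm\xi$ uniformly over $\F_p$, and accept if $Q(\bm\Phi,\bm\Psi,\bm y,\bm\xi)=0$. This takes $O(T)$ operations in $\F_{p^2}$, so the circuit has size $T^{O(1)}$.

If $\bm r$ is uniform, then so is $\bm\Phi$. By Lemma~\ref{lem:sz}, we accept with probability at most $0.01$.

If $\bm r=\bm M\bm c+\bm e$, then $\bm u=(1,-\bm c)$ satisfies $\bm\Phi\bm u=\bm e$. Markov's inequality gives $|\cE|\le s-1$ with probability at least $0.9$. In that case, the rows $\cE$ of $\bm\Psi'$ are independent with probability at least $1-s/p$. Then some $\bm v=(1,\bm v')$ has $(\bm\Psi\bm v)_\cE=\bm0$. Hence $(\bm\Phi\bm u)\odot(\bm\Psi\bm v)=\bm0$, and Lemma~\ref{lem:den} gives $Q=0$. We accept with probability at least $0.89$.

\paragraph{(b)} For real signals, $\bm v=\bm u$. Lemmas~\ref{lem:ball} and~\ref{lem:den} hold with this identification, and their proofs are unchanged. Let $\bm\Phi$ and $\bm\Psi$ be the upper and lower halves of $[\bm r,\bm M]\in\F_p^{2m\times s}$, and apply the same test. For a noisy codeword, $\bm\Phi\bm u$ and $\bm\Psi\bm u$ are the two halves of $\bm e$. Their supports are disjoint with probability at least $1-m\eta^2\ge15/16$, and then $Q=0$. The uniform case is as in (a).

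The last claim follows from $T^{O(1)}\ge2^{c_0\eta(s-1)}$ at the largest permitted $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Evaluation at $(\bm x,\overline{\bm x})$ solves the linear system in Step 3. Suppose that the solution space has dimension one. Then $\hat{\bm x}$ is a nonzero multiple of $\bm x$. Almost surely $y_1>0$, and the output $y_1\bm x/(\bm a_1^T\bm x)$ is $\bm x$ times a phase.

Replace $(\bm A,\overline{\bm A})$ by independent complex matrices $(\bm\Phi,\bm\Psi)$, and $y_i^2$ by $(\bm\Phi\bm x)_i(\bm\Psi\overline{\bm x})_i$. The minors of the system are polynomials in $(\bm\Phi,\bm\Psi)$. A nonzero polynomial is nonzero at $(\bm A,\overline{\bm A})$ for almost every $\bm A$. So it suffices to find one pair for which the dimension is one. After separate linear changes of $\bm U$ and $\bm V$, we may assume that the evaluation point is $\bm U=\bm V=(1,0,\dots,0)$.

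Take $q_1=U_1V_1$, and take the $2s-2$ forms $U_1V_j$ and $U_jV_1$ for $j\ge2$. Split $U_2,\dots,U_s$ into $\lceil(s-1)/\ell\rceil$ nonempty blocks of size at most $\ell$. Write $Y_0,\dots,Y_{s-2}$ for $V_2,\dots,V_s$. For a block $X_0,\dots,X_{h-1}$, take the forms
\[
\Big(\sum_aX_at^a\Big)\Big(\sum_jY_jt^j\Big)
\]
at $h+s-2$ distinct values of $t$. The total number of forms is the right side of \eqref{eq:samples}. Set any further rows to zero. All the forms except $q_1$ vanish at the evaluation point, so $g_i=q_i$ for $i\ge2$.

By interpolation, the forms of a block span the entries of $\bm X^T\bm H$. Here $\bm H$ is the $h\times(h+s-2)$ matrix with $H_{al}=Y_{l-a}$, where indices start at zero and out-of-range entries are zero. Its maximal minors span all forms of degree $h$ in $\bm Y$. To see this classical fact, give $Y_j$ the weight $j^2$. By the rearrangement inequality, the minor on the columns $l_0<\dots<l_{h-1}$ is $\prod_aY_{l_a-a}$ plus monomials of larger weight. Every monomial of degree $h$ occurs as such a diagonal, and downward induction on the weight proves the fact.

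By Cramer's rule, each $X_a$ times each maximal minor is a combination of the entries of $\bm X^T\bm H$, with coefficients of degree $h-1$ in $\bm Y$. Since $h\le\ell$, a solution $Z$ vanishes on all monomials containing neither $U_1$ nor $V_1$. The forms $U_1V_j$ and $U_jV_1$ force it to vanish on all other monomials except $U_1V_1^\ell$. So the dimension is one.

The system has $s\binom{s+\ell-1}{\ell}$ unknowns and at most $m\binom{s+\ell-1}{\ell}$ equations, which gives the operation count. For $4s-4\le m\le s^2$, put $r=\lfloor(m-3s+2)/(s-2)\rfloor\in[s-1]$ and $\ell=\lceil(s-1)/r\rceil$. Then \eqref{eq:samples} holds, and
\[
\frac{m}{5s}\le r\le\frac{3m}{s},\qquad\ell\le\frac{10s^2}{m},\qquad\binom{s+\ell-1}{\ell}\le\big(e(r+1)\big)^\ell .
\]
The factor $ms^2$ is absorbed, because $(s^2/m)\log(m/s)\ge c\log s$ in this range.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
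\begin{proof}
By Theorem~\ref{thm:ops}, we may assume that no program with $T+3$ operations is exact. There are $T^{O(T)}$ such programs. Let $\bm g$ collect the real and imaginary parts of $\bm A$ and $\bm x$. Write the output of one program as $P/Q$, with integer polynomials in $(\bm g,\bm y)$, and put $H=P-|x_1|^2Q$. Almost surely, the program is undefined or $H\ne0$.

The coefficients of $\prod_{\bm\tau\in\{\pm1\}^m}(\lambda-H(\bm g,\bm\tau\odot\bm y))$ are integer polynomials in $\bm g$, of degree at most $d=2^{O(T)}$. Let $F$ be the lowest coefficient that is not the zero polynomial. Almost surely, $|F|$ is the product of the moduli of the nonzero roots. A monomial of top degree in $F$ has a nonzero integer coefficient, so the Hermite expansion gives $\mathsf E F^2\ge1$.

Apply Lemma~\ref{lem:cw} with $\delta=2^{-CT^2}$, and take a union bound over the programs. With probability at least $0.9$, we have $\|\bm g\|_\infty\le T$ and $|F|\ge2^{-2^{O(T)}}$ for all of them. On this event, $Q$ and all $2^m$ roots have modulus at most $2^{2^{O(T)}}$. Hence every defined output differs from $|x_1|^2$ by
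\[
|H/Q|\ge2^{-2^{O(T)}} .
\]
When the algorithm succeeds, $|\hat x_1|^2$ is such an output, and its error is at most $3\epsilon\|\bm x\|_2^2\le6\epsilon sT^2$. The two events intersect, so $\log\log(1/\epsilon)=O(T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iter}}
\begin{proof}
Use the prime fixed after Lemma~\ref{lem:branch}, and put $t=\lfloor(s-1)/J\rfloor$. Since $t+1\ge s/J$, Markov's inequality gives $\mathsf P(|\cE|>t)\le1/10$.

Choose a pair $(j,\cS)$ with $|\cS|\le jt$ and $N_j(\cS)\ge20^{-j}N$, and with $j\le J$ as large as possible. By \eqref{eq:ends}, such a pair exists and $j<J$. For every $\cE$ with $|\cE|\le t$, we have $|\cS\cup\cE|\le s-1$, and maximality gives
\begin{equation}\label{eq:drop}
N_{j+1}(\cS\cup\cE)<N_j(\cS)/20 .
\end{equation}

For at least $99\%$ of the matrices $\bm M$, there is a base point $\omega_0$ with $\bm\Phi'=\bm M$. Fix one. By Lemma~\ref{lem:order}, at least $N_j(\cS)/2$ regular branches satisfy
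\[
d_{\bm\rho}\le2\cdot20^JD=B^{O(K)} .
\]
Let $|\cE|\le t$. By Lemma~\ref{lem:next} and \eqref{eq:drop}, at most a tenth of these branches have $f_{\bm\rho}\not\equiv0$ on $\cT_{\cS\cup\cE}$. Averaging over $\cE$, we find one such branch $\bm\rho$ with
\[
\mathsf P_\cE\big(f_{\bm\rho}\equiv0\text{ on }\cT_{\cS\cup\cE}\big)\ge0.8 .
\]

The preprocessing stores $\omega_0$, $\bm\rho$ and $d_{\bm\rho}$. Given $\bm r$, the circuit draws $\bm h$ uniformly over $\F_p$ subject to $\bm h_\Phi\bm u=\bm r$. This constraint just determines the first column of $\bm h_\Phi$. The circuit accepts if $f_{\bm\rho}(\bm h)=0$.

If $\bm r=\bm M\bm c+\bm e$, then $\bm h\in\cT_{\cS\cup\cE}$, so it accepts with probability at least $0.8$. If $\bm r$ is uniform, then so is $\bm h$. By Lemma~\ref{lem:sz}, it then accepts with probability at most $d_{\bm\rho}/p\le0.01$.

It remains to bound the size. All quadratic polynomials over a finite field split in its quadratic extension. So each layer multiplies the degree of the field by at most $2B$, and $\mathrm i$ and $\bm\rho$ lie in an extension $\F_q$ of $\F_p$ of degree $B^{O(K)}$. The value $f_{\bm\rho}(\bm h)$ is the coefficient of $\varepsilon^{d_{\bm\rho}}$ in $\gamma_{\bm\rho}(\varepsilon\bm h)$. To compute it, run the ring operations of Lemma~\ref{lem:normal} on $\bm z_0+\varepsilon\bm h$ in $\F_q[\varepsilon]/(\varepsilon^{d_{\bm\rho}+1})$. Lift each root in the first $j$ layers from its stored value by Newton's iteration. The total size is polynomial in $\Lambda$, $d_{\bm\rho}$ and $\log q$, and hence is $B^{O(K)}$.

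Finally, take $\eta=s/(10Jm)$. Assumption~\ref{as:pre} gives $B^{O(K)}\ge2^{c_0\eta(s-1)}$, that is, $K^2\log B\ge cs^2/m$.
\end{proof}

\subsection{Supporting Lemmas}\label{subsec:support}

\begin{lemma}[\cite{schwartz}]\label{lem:sz}
A nonzero polynomial of degree $d$ over $\overline{\F}_p$ vanishes at a uniform $\F_p$-point with probability at most $d/p$.
\end{lemma}

\begin{lemma}\label{lem:prime}
Consider at most $2^L$ nonzero polynomials over $\Zi$, with coefficients of modulus at most $2^{2^L}$. For every sufficiently large integer constant $C$, there is a prime with $CL$ bits modulo which all of them are nonzero.
\end{lemma}
\begin{proof}
Choose a nonzero coefficient from each polynomial. The product of their norms has at most $2^{2L+1}$ prime factors. By Chebyshev's estimate, there are $\Omega(2^{CL}/(CL))$ primes with $CL$ bits.
\end{proof}

\begin{lemma}[\cite{cw}]\label{lem:cw}
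Let $F$ be a nonzero real polynomial of degree at most $d\ge1$, and let $\bm g$ be standard Gaussian. Then $\mathsf P\big(|F(\bm g)|\le\delta^d(\mathsf EF^2)^{1/2}\big)\le Cd\,\delta$ for every $\delta>0$.
\end{lemma}

\section{Conclusion}
Finite termination, the distinguishing guarantee of SAM and HTP, depends essentially on the data being real. For complex Gaussian measurements, an exact formula for the signal also detects noisy words of a random linear code. Under the exponential LPN assumption, exact recovery on a known support costs $\exp(s^2/m)$ arithmetic operations, up to a logarithmic factor in the exponent. Under its version with preprocessing, square roots and leading eigenvectors cannot bring the number of iterations down to a polylogarithm when $m\le s^{2-\epsilon}$. It remains open whether root extraction permits exact recovery in polynomially many iterations at such sample sizes.

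\end{document}
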